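# Consistent Scheduling with Job Size Estimates Beyond Constant-Rate Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a preemptive single server that knows each job's size only up to a relative error $\varepsilon$. In the M/G/1 queue, the policy SRPT with Bounce (SRPT-B) has mean response time within a factor $1+O(\varepsilon)$ of the optimum with known sizes. On worst-case inputs, no deterministic policy beats a factor of 2 for any $\varepsilon>0$. We keep job sizes i.i.d. and ask what convergence to optimality requires of the arrival process.

For Poisson arrivals with an arbitrary time-varying rate, the best ratio achievable uniformly over rate functions and size distributions is $1+\Theta(1/\log(1/\varepsilon))$ as $\varepsilon\to0$, and SRPT-B achieves this rate. For each fixed nonconstant size distribution, the same upper bound holds for all arrival processes independent of the sizes, with a constant depending on the distribution. That dependence is necessary: no policy converges to optimality uniformly over GI/GI/1 queues. We also show that, with i.i.d. size–estimate pairs and estimates between $\beta$ and $\alpha$ times the size, serving the job of least estimate has ratio at most $3\alpha/\beta$ under time-varying Poisson arrivals. Its ratio is unbounded over D/G/1 queues, even with exact estimates.

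## 1 Introduction

A preemptive server that knows every job's size minimizes mean response time by running *Shortest Remaining Processing Time* (SRPT). This is true for every arrival sequence [12], so a system designer can adopt SRPT without a traffic model.

Suppose instead that sizes are estimated, with relative error at most $\varepsilon$. A policy is *consistent* if the ratio of its mean response time to SRPT's tends to 1 as $\varepsilon\to0$. Scully, Grosof, and Mitzenmacher [14] introduced *SRPT with Bounce* (SRPT-B) and proved that its ratio in the M/G/1 is $1+O(\varepsilon)$, uniformly over the arrival rate and the size distribution. Their proof uses steady-state formulas that need Poisson arrivals at a constant rate. Some assumption on the input is unavoidable, because on worst-case inputs every deterministic policy has ratio at least 2 for every $\varepsilon>0$ [2].

Does consistency survive if sizes remain i.i.d. but the load changes over time, or the arrivals are not Poisson? The table summarizes our answers. Each entry is the best ratio achievable uniformly over the inputs in its row.

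| Arrivals | Distribution of the i.i.d. sizes | Ratio as $\varepsilon\to0$ |
|---|---|---|
| Poisson, constant rate | all | $1+O(\varepsilon)$ [14] |
| Poisson, time-varying rate | all | $1+\Theta(1/\log(1/\varepsilon))$ |
| arbitrary, independent of the sizes | any one nonconstant $S$ | $1+O_S(1/\log(1/\varepsilon))$ |
| renewal | all | $1+\Omega(1)$ |

The upper bounds are for SRPT-B itself, which knows nothing about $\varepsilon$, the size distribution, or the arrivals. They allow the estimation errors to be chosen by an adversary who sees the whole input. For large errors, we also bound SRPT-B and the other policy recommended in [14], *Preemptive Shortest Job First with Estimates* (PSJF-E).

Section 2 gives the model, Section 3 the results, and Section 4 the main ideas of the proofs.

### 1.1 Related Work

The closest work is [14], which also proves M/G/1 ratios of $3.5\alpha/\beta$ for SRPT-B and $1.5\alpha/\beta$ for PSJF-E. Wierman and Nuyens [16] give earlier M/G/1 bounds under other error models. For renewal arrivals, Hong and Scully [9] bound the additive suboptimality of the Gittins policy. Their bound depends on the load and the interarrival distribution, and it compares policies that have the same information. Chen and Dong [6] analyze two-class priority rules with noisy estimates in heavy traffic.

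For worst-case inputs, Azar, Leonardi, and Touitou [2, 3] give algorithms whose ratios depend only on $\alpha/\beta$. The optimal order $O(\alpha/\beta)$ is now known to be achievable [7], even when estimates are revealed only after a constant fraction of a job has been served [8]. By the lower bound of 2 [2, Theorem C.1], such deterministic guarantees cannot tend to 1. Our lower bounds adapt that construction, in which two similar jobs are followed by a stream of small ones, to i.i.d. sizes.

Combining adversarial arrival times with random sizes goes back at least to the analysis of multilevel feedback by Becchetti et al. [5], in which the scheduler has no estimates. To our knowledge, uniform consistency has not previously been shown for time-varying Poisson arrivals or for arbitrary arrival times.

## 2 Model and Preliminaries

An *instance* is a finite set of jobs. Job $j$ has arrival time $t_j\ge0$, size $s_j>0$, and estimate $z_j>0$. Its *age* $a_j(t)$ is the service it has received by time $t$. The server has unit speed and may preempt freely. A *policy* sees $z_j$ when job $j$ arrives and learns $s_j$ only when it completes. Policies may be randomized and may know the distribution of the input.

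Let $N_\pi(t)$ be the number of jobs present at time $t$ under $\pi$. The total response time is $F_\pi=\int N_\pi(t)\,dt$. We use the subscript $*$ for SRPT with true sizes and $B$ for SRPT-B. Schrage's theorem [12] says that $N_*(t)\le N_\pi(t)$ for every schedule $\pi$ and every $t$. The *approximation ratio* of $\pi$ on a random instance is $\mathbf E[F_\pi]/\mathbf E[F_*]$.

**Definition 2.1.** Estimates are *$(\beta,\alpha)$-bounded* if $\beta s_j\le z_j\le\alpha s_j$ for all $j$. They are *$\varepsilon$-accurate* if $|s_j-z_j|\le\varepsilon z_j$ for all $j$.

**Definition 2.2.** Arrivals are *time-varying Poisson* if they form a Poisson process with an integrable rate function $\lambda(\cdot)$ on $[0,\infty)$. For $\sigma\in(0,1)$, a random variable $S\ge0$ is *$\sigma$-spread* if
$$\mathbf P[(1-\sigma)s<S\le s]\le1-\sigma\qquad\text{for all }s>0.$$

Every nonconstant $S$ is $\sigma$-spread for some $\sigma$. Indeed, choose $0<u<v$ with $\mathbf P[S\le u]>0$ and $\mathbf P[S\ge v]>0$, and let $\sigma$ be the least of these probabilities and $1-u/v$.

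Throughout, "i.i.d." sizes or size–estimate pairs are also independent of the arrival times.

**Definition 2.3** ([14])**.** Each of the following policies serves a job of least *rank*.

- PSJF-E uses rank $z_j$. PSJF is the case $z_j=s_j$.
- SRPT-B uses rank $\min\{|z_j-a_j(t)|,\,z_j\}$.

Our instances may have ties. PSJF-E breaks them with i.i.d. uniform labels. SRPT-B breaks them by keeping started jobs on a stack and serving the top one. It pushes an unstarted job of least estimate whenever the stack is empty, or the top job's rank exceeds that estimate or is about to. A job's rank never exceeds its estimate, so this rule serves a job of least rank. It also has the *stack property*: if two started jobs are present, the rank of the one started earlier is at least the estimate of the other.

## 3 Description of Main Results

We begin with the obstacles to consistency.

**Theorem 3.1** (Lower Bounds)**.** *There is an absolute constant $c>0$ such that, for every $\varepsilon\in(0,1/3]$, the following inputs exist. Both have i.i.d., $\varepsilon$-accurate size–estimate pairs.*

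*(a) A time-varying Poisson input on which every policy has approximation ratio at least $1+c/\ln(1/\varepsilon)$.*

*(b) A GI/GI/1 queue of load at most $3/4$ such that, for all large $n$, every policy has approximation ratio at least $1+c$ on its first $n$ jobs.*

Our main result matches (a). It also shows that the size distributions in (b) must lose their spread as $\varepsilon\to0$.

**Theorem 3.2** (Performance of SRPT-B)**.** *There is an absolute constant $C$ such that the following holds for $\varepsilon\in(0,1/2]$. Let sizes be i.i.d., and let the estimates be $\varepsilon$-accurate but otherwise arbitrary functions of the entire input.*

*(a) If the size distribution is $\sigma$-spread, then for every arrival process,*
$$\mathbf E[F_B]\le\Big(1+\frac{C}{\sigma^3\ln(1/\varepsilon)}\Big)\mathbf E[F_*].$$

*(b) If arrivals are time-varying Poisson, then for every size distribution,*
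$$\mathbf E[F_B]\le\Big(1+\frac{8C}{\ln(1/\varepsilon)}\Big)\mathbf E[F_*].$$

Finally, we consider errors of any magnitude.

**Theorem 3.3** (Performance with Large Errors)**.** *Let size–estimate pairs be i.i.d. and $(\beta,\alpha)$-bounded.*

*(a) Under time-varying Poisson arrivals, PSJF-E has approximation ratio at most $3\alpha/\beta$.*

*(b) Under time-varying Poisson arrivals, if the estimate distribution has no atoms, SRPT-B has approximation ratio at most $11(\alpha/\beta)^2$.*

*(c) Over stable D/G/1 queues, the ratio of the steady-state mean response times of PSJF-E and SRPT is unbounded, even when $\alpha=\beta=1$.*

### 3.1 Discussion of Our Results

The three criteria of [14] are a ratio near 1 for small errors, a bounded ratio for each error level, and no need to know the error level. By Theorems 3.2(b) and 3.3(b), SRPT-B meets all three for every rate function. Conditioning on the rate extends this to Markov-modulated and other doubly stochastic Poisson arrivals. However, variable load is costly. To guarantee ratio $1+\delta$, accuracy of order $\delta$ suffices in the M/G/1, whereas accuracy $e^{-\Theta(1/\delta)}$ is necessary and sufficient when the rate may vary.

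Theorem 3.2(a) also holds for steady-state means in a stable GI/GI/1 queue with i.i.d. size–estimate pairs. Apply it to the first $n$ jobs. Then $F_B$ is at least SRPT-B's total response time over the busy periods completed by the next arrival. Also, $F_*$ is at most SRPT's total over the busy periods those jobs start in the untruncated queue. Divide by $n$ and use the renewal-reward theorem.

The constant $C$ from our proof is large. Theorem 3.2 identifies a rate of convergence and is not a useful numerical estimate.

## 4 Proof Overview

A small estimation error can leave a policy with an $\varepsilon$ fraction of a job unfinished when SRPT has just completed one. This costs little unless smaller jobs then occupy the server almost without interruption. The question is how long a queue is needed to keep the server that busy.

Unit jobs arriving at unit intervals need a queue of one job, which gives Theorem 3.1(b). With Poisson arrivals, a queue of $O(\log(1/\varepsilon))$ jobs of geometrically growing sizes suffices, which gives Theorem 3.1(a). The upper bound must exclude all cheaper constructions, including those that hold up jobs at many size scales at once. It has three steps.

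1. **A stable form of Schrage's theorem.** Call a rank level $r$ *covered* if the current stretch of service below rank $r$ began with a job descending through $r$. Let $X(t)$ be the logarithmic measure of the covered levels. We show that $N_B-N_*=O\big((X+N_B)/\log(1/\varepsilon)\big)$. The proof uses the fact that queue lengths are integers.

2. **An entropy bound.** A long covered stretch means that much real time passes while the small jobs leave little idle time. We measure this concentration by an entropy. Coarsening the scale lowers the entropy by an amount that pays for the covered levels. Adding a job raises it by at most the length of a time interval around that job's arrival. The total length $G$ of these intervals therefore controls $\int X\,dt$.

3. **Averaging.** For i.i.d. spread sizes, $\mathbf E[G]=O(\sigma^{-3}\mathbf E[F_*])$. This is the only probabilistic step, and it does not involve the estimates.

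## 5 Background on Idle Time and Priority Scheduling

### 5.1 Idle Clocks

**Definition 5.1.** For a set $A$ of jobs, the *$A$-system* is a work-conserving server that receives only the jobs in $A$. Let $V_A(t)$ be its remaining work just before time $t$. Its *idle clock* $I_A(t)$ is its idle time in $[0,t]$, with $I_A(t)=t$ for $t<0$. Define a measure on $\mathbb R$ by $m_A(E)=|\{t:I_A(t)\in E\}|$.

**Lemma 5.2.**

*(a) The measure $m_A$ is Lebesgue measure plus an atom of mass $s_i$ at $I_A(t_i)$ for each $i\in A$. For every function $g\ge0$ and time $u$,*
$$\int_u^\infty g\big(I_A(t)-I_A(u)\big)\,dt=\int_0^\infty g(y)\,dy+g(0)V_A(u)+\sum_{i\in A:\,t_i\ge u}s_i\,g\big(I_A(t_i)-I_A(u)\big).$$

*(b) For $j\notin A$, we have $I_{A\cup\{j\}}(t)=I_A(t)-\min\{s_j,(I_A(t)-I_A(t_j))^+\}$. In particular, adding $j$ reduces the idle time in any interval by an amount in $[0,s_j]$.*

*(c) If some schedule spends all but $x$ of the interval $[u,t]$ on jobs of $A$ that arrive in $[u,t]$, then $I_A(t)-I_A(u)\le x$.*

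*(d) No schedule ever has less remaining work from $A$ than the $A$-system.*

*Proof.* For (a), each job is served in the busy period in which it arrives, and the clock is constant during a busy period. For (b), give $j$ the lowest priority. For (c), let $v$ be the last moment in $[u,t]$ at which the $A$-system is idle, if there is one. By then it has finished the jobs of $A$ that arrived in $[u,v)$, and their sizes total at least $v-u-x$. For (d), the $A$-system has worked at full speed on $A$ since it was last empty. ∎

### 5.2 Fractional Response Time

Given a priority order on the jobs, write $I_j$ for the idle clock of the jobs preceding $j$. Under preemptive priority scheduling, job $j$ has age $\min\{s_j,I_j(t)-I_j(t_j)\}$ at time $t\ge t_j$. The *fractional response time* (see, e.g., [4]) weights each job by its unfinished fraction:
$$\tilde F=\sum_j\int_{t_j}^\infty\Big(1-\frac{I_j(t)-I_j(t_j)}{s_j}\Big)^+dt.$$

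**Lemma 5.3.** *For the PSJF-E order with $(\beta,\alpha)$-bounded estimates, $\tilde F\le(\alpha/\beta)F_*$. In particular, $\tilde F\le F_*$ for the PSJF order.*

*Proof.* Fix $t$. Let $x_j$ and $x_j^*$ be the remaining sizes of the jobs that have arrived, under PSJF-E and SRPT respectively. Lemma 5.2(d) gives $\sum_{z_j\le r}x_j\le\sum_{z_j\le r}x_j^*$ for all $r$. Integrating against $dr/r^2$, as in the work integral method [13, 14], gives $\sum x_j/z_j\le\sum x_j^*/z_j$. Hence $\sum x_j/s_j\le(\alpha/\beta)N_*(t)$. Integrate over $t$. ∎

We also use two standard results.

- *Kingman's bound* [10]. A random walk started at 0, whose i.i.d. steps have mean $-d<0$ and variance $v$, has expected supremum at most $v/(2d)$. This bounds the mean work found by an arrival in a GI/GI/1 queue that is stationary or initially empty.
- *Mecke's formula* [11, Theorem 4.1]. If $\Pi$ is a Poisson process with intensity measure $\Lambda$ and $f\ge0$, then $\mathbf E\sum_{x\in\Pi}f(x,\Pi\setminus\{x\})=\int\mathbf E f(x,\Pi)\,\Lambda(dx)$.

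## 6 Lower Bounds

Both constructions use *small* jobs, which have exact estimates and sizes at most $M$, and *big* jobs. A big job has estimate $L$, and its size is $(1-\varepsilon)L$ or $(1+\varepsilon)L$ with equal probability.

Say that a *trap* starts at time 0 if:

- a work-conserving server has no earlier work left at time 0, and
- exactly two big jobs arrive in $[0,3L)$, they have different sizes, and both arrive before $L$.

Let $I_0$ and $N_0$ be the idle clock and the SRPT queue length of the small jobs arriving from time 0 on. Call $t\in[2L,3L)$ *bad* if
$$I_0(t)-I_0(L)\ge(1-\varepsilon)L,\qquad I_0(t)\le(1+\varepsilon/2)L,\qquad N_0(t)+2\le\frac{\varepsilon L}{2M}.\tag{1}$$
Traps starting at other times are defined by shifting.

**Lemma 6.1.** *Condition on the entire input except which big job of a trap is the longer. At each bad time $t$, every policy $\pi$ has $\mathbf E[N_\pi(t)-N_*(t)]\ge1/2$.*

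*Proof.* Run SRPT on the small jobs and give its idle time to the shorter big job. This shows that $N_*(t)\le N_0(t)+1$.

The policy cannot distinguish the two assignments of sizes until a big job reaches age $(1-\varepsilon)L$. So with probability at least $1/2$, it completes no big job before giving the pair total service $\min\{1+\varepsilon,2(1-\varepsilon)\}L=(1+\varepsilon)L$. Consider this event.

If both big jobs remain at $t$, Schrage's theorem for the small jobs gives $N_\pi(t)\ge N_0(t)+2$. Otherwise, $\pi$ has done at most $t-(1+\varepsilon)L$ work on small jobs, while at least $t-I_0(t)$ such work has arrived. It thus holds at least $\varepsilon L/2$ work in small jobs, and again $N_\pi(t)\ge N_0(t)+2$. Outside the event, $N_\pi(t)\ge N_*(t)$. ∎

*Proof of Theorem 3.1(a).* Let $k$ be the least positive integer with $(4k+13)2^{-k}\le\varepsilon/2$, so $k=O(\ln(1/\varepsilon))$. Put $L=8^k$ and $M=4^k$. During $[0,L)\cup[2L,3L)$, big jobs arrive at rate $1/L$, and small jobs of size $4^i$ arrive at rate $8^{-i}$ for $i=1,\dots,k$. At other times the rate is zero.

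The small jobs are a subset of the arrivals to a stationary M/G/1 queue with these rates. In that queue, sizes up to $4^i$ have load $1-2^{-i}$. By the Pollaczek–Khinchine formula, their mean work when served alone is
$$\frac{\sum_{l=1}^i2^l}{2\cdot2^{-i}}\le4^i.$$
Give preemptive priority to smaller sizes and serve equal sizes in arrival order. At most one job of each size is partly served, so the stationary mean number of jobs is at most $2k$. Deleting arrivals delays no job under this rule. Therefore $\mathbf E N_0(t)\le2k$, and the small-job system has mean work at most $M$ at all times.

The small-job system's expected idle time in each of the two active intervals is thus at most $2^{-k}L+M=2M$. The first condition in (1) holds if its work at time $L$ is at most $\varepsilon L$. The second holds if its idle time in the active intervals totals at most $\varepsilon L/2$. By Markov's inequality, (1) fails at a given $t$ with probability at most
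$$\big(1+8+(4k+4)\big)\frac{M}{\varepsilon L}\le\frac12.$$
Independently, a trap starts at 0 with probability $e^{-2}/4$. Lemma 6.1 gives $\mathbf E[F_\pi-F_*]\ge e^{-2}L/16$.

To bound $F_*$, use the priority rule above and put big jobs last. By Little's law, small jobs contribute at most $6kL$ in expectation. Each big job finishes by $3L$ plus the total size of all jobs, so big jobs contribute $O(L)$ in expectation. Thus $\mathbf E[F_*]=O(kL)$. ∎

*Proof of Theorem 3.1(b).* Put $L=\lceil6/\varepsilon\rceil$ and $M=1$. An interarrival time is $L+1$ (a *long gap*) with probability $1/L$, and is 1 otherwise. A job is big with probability $1/(2L)$, and has size 1 otherwise. The mean interarrival time is 2, the mean size is at most $3/2$, and both variances are at most $L$. By Kingman's bound, the work $W_i$ found by job $i$ satisfies $\mathbf EW_i\le2L$.

For $i>L$, we have $W_{i-L}\le4L$ with probability at least $1/2$. Independently, with probability $\Omega(1)$, jobs $i-L,\dots,i-1$ are small and at least four are followed by long gaps. These events together force $W_i=0$.

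Shift time so that job $i$ arrives at 0. Given $W_i=0$, the following has probability $\Omega(1/L)$:

- jobs $i,\dots,i+2L-1$ arrive at times $0,\dots,L-1,2L,\dots,3L-1$;
- exactly two of them are big, and these have different sizes and are among the first $L$.

This is a trap with $I_0(L)=2$, and with $I_0(t)=L+2$ and $N_0(t)=1$ throughout $[2L,3L)$. All these times are bad. Each such window starts at the end of a long gap, so windows of different traps are disjoint. For $n\ge6L$, summing Lemma 6.1 over $L<i\le n-2L$ gives $\mathbf E[F_\pi-F_*]=\Omega(n)$.

Now give priority to small jobs and serve big jobs in arrival order. When the total work is $V>0$, at most $2+2V/L$ jobs are present. The busy time has mean $O(n)$, and $\int V\,dt=\sum_i(s_iW_i+s_i^2/2)$ has mean $O(nL)$. Hence $\mathbf E[F_*]=O(n)$. All implied constants are absolute. ∎

## 7 SRPT with Bounce (SRPT-B)

Throughout this section, estimates are $\varepsilon$-accurate with $\varepsilon\le1/2$. Thus $z_j/2\le s_j\le3z_j/2$, and the rank of job $j$ is $|z_j-a_j(t)|$.

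Order the jobs by *true* size, as in PSJF, and let $I_j$ be the idle clock of the jobs preceding $j$. Define
$$U_j=\{t\in\mathbb R:|I_j(t)-I_j(t_j)|\le66s_j\},\qquad G=\sum_j|U_j|.$$
The interval $U_j$ contains job $j$'s stay under PSJF, so $F_*\le G$. Sections 7.1–7.3 concern an arbitrary fixed instance.

### 7.1 Periods and Leaders

Let $R(t)$ be the rank in service under SRPT-B, with $R(t)=\infty$ when the server idles. *Breakpoints* are the times of arrivals, completions, pushes, and zeros of $R$. There are finitely many, and between them $R$ is infinite or has slope $\pm1$. Call $r>0$ *regular* if it is neither an estimate nor a one-sided limit of $R$ at a breakpoint. All but finitely many levels are regular, and a waiting job's rank is never regular.

For regular $r$, an *$r$-period* is a maximal interval on which $R<r$. Whenever the rank of a job $q$ falls through $r$, an $r$-period begins. We call $q$ its *leader* and denote the period by $J_q(r)$. If $q$'s rank never falls through $r$, set $J_q(r)=\emptyset$. Leaders are the "recycled" jobs of [15]. Define
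$$X(t)=\sum_q\int_0^\infty\mathbf 1\big(t\in J_q(r)\big)\frac{dr}r.$$

**Lemma 7.1.** *Let $r$ be regular.*

*(a) An $r$-period has at most one leader, which receives at most $2r$ service in it. Every other job with rank below $r$ during the period has estimate below $r$ and arrives no earlier than the period's start.*

*(b) If $J_q(r)\ne\emptyset$ and $r'\in(r,z_q)$ is regular, then $J_q(r)\subseteq J_q(r')$.*

*(c) Let $t$ lie in an $r$-period, and let $x$ be the service its leader has received in the period by time $t$, with $x=0$ if there is no leader. Let $\mathcal B$ and $\mathcal O$ be the jobs present at $t$ under SRPT-B and SRPT. Then*
$$\sum_{j\in\mathcal B:\,z_j<r}\big(s_j-a_j(t)\big)\le x+\sum_{j\in\mathcal O:\,z_j<r}s_j.$$

*Proof.* Just before the period, all jobs present have rank above $r$, and only the rank in service changes. No job of rank above $r$ is served during the period. The leader $q$ is served only at ages in $[z_q-r,z_q+r]$. This proves (a).

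For (b), job $q$ is present with rank below $r'$ from the start of $J_q(r')$ until the start of $J_q(r)$.

For (c), consider the jobs of estimate below $r$ that have arrived since the period began. SRPT-B has spent all but $x$ of the elapsed time on them, and SRPT has spent at most all of it. ∎

### 7.2 Queue Length Difference between SRPT-B and SRPT

**Proposition 7.2.** *At every time $t$ that is not a breakpoint,*
$$N_B(t)-N_*(t)\le\frac{24X(t)+16N_B(t)}{\ln(1/\varepsilon)}.$$

*Proof.* We suppress $t$. Write $R_j>0$ for the rank of $j\in\mathcal B$. For any job $q$, present or completed, let $b_q=(a_q-z_q)^+\le\varepsilon z_q$. Let $\chi(r)=1$ if $t$ lies in an $r$-period with a leader, and $\chi(r)=0$ otherwise. Then $X=\int\chi(r)\,dr/r$.

*Step 1: an inequality at each level.* Every $j\in\mathcal B$ has $R_j\le s_j-a_j+\varepsilon z_j$. If $q$ leads the current $r$-period, its service in the period is $x=a_q-z_q+r$, so $x+|z_q-a_q|=r+2b_q$. Lemma 7.1 now gives
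$$\sum_{j\in\mathcal B:\,R_j<r}R_j-\sum_{j\in\mathcal O:\,z_j<r}z_j\le\chi(r)(r+2b_q)+\varepsilon Z(r),\tag{2}$$
where $Z(r)=\sum_{j\in\mathcal B:\,z_j<r}z_j+\sum_{j\in\mathcal O:\,z_j<r}z_j$. If $t$ lies in no $r$-period, the first sum is empty and (2) still holds.

*Step 2: removing the bounce.* Call $q$ *deep* if $t\in J_q(r)$ for some regular $r<\sqrt\varepsilon z_q$. By Lemma 7.1(b), each deep job contributes at least $\frac12\ln(1/\varepsilon)$ to $X$. So there are at most $2X/\ln(1/\varepsilon)$ deep jobs. A leader at level $r$ has $b_q\le r$, and if it is not deep, then $b_q\le\sqrt\varepsilon\,r$.

Let $\mathcal P$ be the multiset consisting of the estimates of the jobs in $\mathcal O$ and two copies of $b_q$ for each deep $q$ with $b_q>0$. Define
$$d(r)=\#\{j\in\mathcal B:R_j<r\}-\#\{p\in\mathcal P:p<r\},\qquad v(r)=\frac1r\int_0^rd(y)\,dy.$$
For almost every $r$, (2) implies
$$rv'(r)=d(r)-v(r)=\frac1r\Big(\sum_{j\in\mathcal B:\,R_j<r}R_j-\sum_{p\in\mathcal P:\,p<r}p\Big)\le\chi(r)+\eta(r),\tag{3}$$
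where $\eta(r)=2\sqrt\varepsilon\,\chi(r)+\varepsilon Z(r)/r$. Since $N_*\le N_B$,
$$\int_0^\infty\eta(r)\frac{dr}r\le2\sqrt\varepsilon X+2\varepsilon N_B.\tag{4}$$
The function $v$ is continuous and piecewise monotone. It vanishes near 0 and tends to the integer $\Delta=N_B-|\mathcal P|$, where
$$N_B-N_*\le\Delta+\frac{4X}{\ln(1/\varepsilon)}.\tag{5}$$

*Step 3: integrality.* Put $\delta=\varepsilon^{1/4}$. Let $\gamma(v)=\lfloor v\rfloor+1-v$ be the distance up to the next integer, and let $w(v)=\mathbf 1(\gamma(v)\ge\delta)/\gamma(v)$. The integral of $w$ over any unit interval is $\ln(1/\delta)$. We claim that
$$w(v)(d-v)\le\chi+2\eta/\delta^2.\tag{6}$$
We may assume that $d>v$ and $\gamma\ge\delta$. Since $d$ is an integer, $d-v=\gamma+i$ for an integer $i\ge0$. If $\chi=1$ and $i=0$, the left side of (6) equals 1. Otherwise $i\ge\chi$, so (3) gives $\eta\ge\gamma\ge\delta$. The left side is then at most $(1+\eta)/\delta\le2\eta/\delta^2$. This proves the claim.

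Integrating (6) against $dr/r$ and using (4),
$$\frac\Delta4\ln\frac1\varepsilon=\int_0^\infty w(v(r))\,v'(r)\,dr\le5X+4N_B.$$
Together with (5), this proves the proposition. ∎

### 7.3 Bounding the Covered Levels

Fix $\theta\in[1,2)$ such that all levels $r_k=\theta2^k$, $k\in\mathbb Z$, are regular. This excludes finitely many $\theta$. Let $E_k$ be the union of the intervals $U_j$ with $r_k/2<s_j\le32r_k$. Each job is counted for six values of $k$, so
$$\sum_k|E_k|\le6G.\tag{7}$$

**Lemma 7.3.** *If $r_k<z_q<16r_k$, $t\ge t_q$, and $R<16r_k$ throughout $[t_q,t]$, then $t\in E_k$.*

*Proof.* Write $r=r_k$, and note that $r/2<s_q\le32r$. The interval $[t_q,t]$ lies in one $16r$-period. By Lemmas 7.1(a) and 5.2(c), the system of all jobs of size at most $32r$ idles for at most $32r$ in $[t_q,t]$.

Insert jobs in PSJF order. Let $j$ be the first job, from $q$ onward, after whose insertion the idle time in $[t_q,t]$ is at most $32r$. Then $r/2<s_j\le32r$, and
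$$I_j(t)-I_j(t_q)\le32r+s_j\le65s_j.$$
If $j=q$, this gives $t\in U_j$. Otherwise, inserting $j$ strictly reduced the idle time in $[t_q,t]$. By Lemma 5.2(b), the interval $[I_j(t_j),I_j(t_j)+s_j]$ meets $[I_j(t_q),I_j(t)]$, so again $t\in U_j$. ∎

**Lemma 7.4.** $F_B\le138\,G$.

*Proof.* Fix $t$. Let $n_k$ count the jobs present under SRPT-B with $r_k<z_j<2r_k$. If $n_k>0$, then $t$ lies in a $2r_k$-period, and $t\in E_k$ by Lemma 7.3.

A job with age above $z_j/4$ has rank at most $3z_j/4$. Since $(3/4)^3<1/2$, the stack property allows at most three such jobs among the $n_k$. Each other job has remaining size at least $r_k/4$. Lemma 7.1(c) at level $2r_k$ therefore gives
$$n_k\le19\cdot\mathbf 1(t\in E_k)+\frac4{r_k}\sum_{j\in\mathcal O:\,z_j<2r_k}s_j.$$
When we sum over $k$, each $j\in\mathcal O$ contributes at most $16s_j/z_j\le24$. Integrating over $t$ and using (7) gives $F_B\le114G+24F_*\le138G$. ∎

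We now introduce the entropy. For a set $A$ of jobs and $x>0$, let
$$h(y)=\frac{m_A([y,y+x))}x,\qquad\Phi(A,x)=\int_{\mathbb R}\phi(h(y))\,dy,\qquad\phi(u)=u\ln u.$$
By Lemma 5.2(a), $h\ge1$, the function $h-1$ has bounded support, and $\int(h-1)\,dy=\sum_{i\in A}s_i$. So $0\le\Phi(A,x)<\infty$ and $\Phi(\emptyset,x)=0$.

**Lemma 7.5.** *If $A$ is the set of jobs preceding $j$ and $s_j\le x\le4s_j$, then $\Phi(A\cup\{j\},x)\le\Phi(A,x)+|U_j|$.*

*Proof.* Let $y_0=I_A(t_j)$. By Lemma 5.2(b), adding $j$ collapses $[y_0,y_0+s_j]$ to the point $y_0$ and shifts everything to its right by $-s_j$. The function $h$ is unchanged for $y\le y_0-x$. For $y>y_0$, its new value at $y$ is its old value at $y+s_j$.

It remains to compare the old $h$ on $(y_0-x,y_0+s_j]$ with the new $h$ on $(y_0-x,y_0]$. They have the same integral $H$, because $\int(h-1)$ grows by $s_j$. By Jensen's inequality, the old contribution to $\Phi$ is at least $H\ln(H/(2x))$. The new $h$ is at most $|U_j|/x$ on its interval, so the new contribution is at most $H\ln(|U_j|/x)$. The increase is at most $H\ln(2|U_j|/H)\le2|U_j|/e\le|U_j|$. ∎

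**Proposition 7.6.** $\displaystyle\int X(t)\,dt\le14G+12F_B$.

*Proof.* Let $A_k$ be the set of jobs of size at most $2r_k$, and put
$$D_k=\Phi(A_k,4r_k)-\Phi(A_k,8r_k).$$
Fix $k$. Write $r=r_k$, $x=4r$, and $I=I_{A_k}$, and let $h$ correspond to $(A_k,x)$. Then
$$D_k=\int\bigg[\frac{\phi(h(y))+\phi(h(y-x))}2-\phi\Big(\frac{h(y)+h(y-x)}2\Big)\bigg]dy.$$
With $u=h(y)$ and $v=h(y-x)$, Pinsker's inequality bounds the integrand below by
$$\frac{(u-v)^2}{4(u+v)}\ge\frac{(u-3v)^+}4.\tag{8}$$
In particular, $D_k\ge0$. Lemma 7.5 gives
$$\Phi(A_k,4r_k)\le\Phi(A_{k-1},8r_{k-1})+\sum_{j\in A_k\setminus A_{k-1}}|U_j|.$$
Since $\Phi\ge0$ and $A_k$ is empty for small $k$, telescoping yields
$$\sum_kD_k\le G.\tag{9}$$

*Leaders with $z_q>16r$.* Suppose $J_q(r)\ne\emptyset$. Let $t'<t''$ be the times at which $q$'s rank falls through $16r$ and $r$. Put $L_{q,k}=t''-t'$ and $y_q=I(t'')$. We need two facts.

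- By Lemmas 7.1(a) and 5.2(c), $I$ maps $J_q(r)$ into $[y_q,y_q+2r]$.
- While $q$ is served at ranks above $4r$, every job present has estimate above $4r$, and hence size above $2r$. By Lemma 5.2(d), the $A_k$-system is then idle. So $I(t'')-I(t')\ge12r$.

For every $y\in(y_q-2r,y_q)$, these facts give
$$h(y)\ge|J_q(r)|/x,\qquad h(y-x)\le L_{q,k}/x.$$
The time intervals $(t',t'')\subseteq J_q(16r)$ are disjoint for different $q$. Since $I$ is monotone, so are the intervals $(y_q-2r,y_q)$. Integrating (8) over them gives
$$D_k\ge\frac18\sum_q\big(|J_q(r)|-3L_{q,k}\big),$$
where the sum is over these leaders. A rank lies in $(r_k,16r_k)$ for at most four values of $k$, so $\sum_{q,k}L_{q,k}\le4F_B$. With (9),
$$\sum_k\sum_{q:\,z_q>16r_k}|J_q(r_k)|\le8G+12F_B.$$

*Leaders with $z_q<16r$.* Their periods $J_q(r_k)$ are disjoint and lie in $E_k$ by Lemma 7.3. By (7), their lengths sum to at most $6G$ over all $k$.

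Thus $\sum_{k,q}|J_q(\theta2^k)|\le14G+12F_B$. Integrating the left side against $d\theta/\theta$ over $[1,2)$ gives $\int X\,dt$, and $\ln2<1$. ∎

### 7.4 Averaging over Job Sizes

We now allow size zero. A job of size zero is discarded and contributes nothing to $F_*$ or $G$.

**Proposition 7.7.** *For any fixed arrival times $t_1\le\dots\le t_n$ and i.i.d. $\sigma$-spread sizes, $\mathbf E[G]\le3000\,\sigma^{-3}\,\mathbf E[F_*]$.*

*Proof.* By Lemma 5.3, it suffices to compare $\mathbf E[G]$ with $\mathbf E[\tilde F]$ for the PSJF order.

Fix a size $s>0$ and a tie-breaking label. Let $Y_i$ be the size of job $i$ if it precedes this size–label pair, and 0 otherwise. The $Y_i$ are i.i.d. in $[0,s]$. Write $\bar y$ for their mean. Let $I$ be the idle clock of the jobs $(t_i,Y_i)$, and let $I^{-j}$ be the clock with job $j$ deleted. Given that job $j$ has the fixed size and label, $I_j$ is distributed as $I^{-j}$. Hence $\mathbf E[G]$ and $\mathbf E[\tilde F]$ are the integrals, over the size and label, of
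$$\begin{aligned}g&=\sum_j\mathbf E\,\big|\{t:|I^{-j}(t)-I^{-j}(t_j)|\le66s\}\big|,\\ f&=\sum_j\mathbf E\int_{t_j}^\infty\Big(1-\frac{I^{-j}(t)-I^{-j}(t_j)}s\Big)^+dt.\end{aligned}$$
We show that $g\le3000\sigma^{-3}f$.

*Upper bound on $g$.* Put $y_i=I(t_i)$ and $Q(x)=\#\{(i,j):|y_i-y_j|\le x\}$. By Lemma 5.2(b), replacing $I^{-j}$ by $I$ can only increase $g$. Also, resampling $Y_i$ changes $|y_i-y_j|$ by at most $s$. Lemma 5.2(a) then gives
$$g\le132ns+\sum_{i,j}\mathbf E\big[Y_i\mathbf 1(|y_i-y_j|\le66s)\big]\le132ns+\bar y\,\mathbf EQ(67s).\tag{10}$$

Put $w=\sigma s/2$. Partition the line into cells of length $w$, and let $n_c$ count the indices $i$ with $y_i$ in cell $c$. Points within distance $67s$ lie in cells at one of at most $268/\sigma+3$ offsets. For each offset $l$, we have $\sum_cn_cn_{c+l}\le\sum_cn_c^2\le Q(w)$. Therefore
$$Q(67s)\le\frac{271}\sigma Q(w).\tag{11}$$

Next, $Q(w)=n+2\sum_i\nu_i$, where $\nu_i$ counts the indices $j<i$ with $y_i-y_j\le w$. These are the $\nu_i$ indices immediately before $i$. Call $j$ *light* if $Y_j\le(1-\sigma)s$, and let $\nu_i'$ count the light indices among them. By the spread assumption, indices are light independently with some probability $p\ge\sigma$.

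Consider the random walk with steps $\sigma/2-\mathbf 1(j\text{ is light})$ for $j=i-1,i-2,\dots$. Its position after $\nu_i$ steps is $\sigma\nu_i/2-\nu_i'$. By Kingman's bound, its expected supremum is at most $p(1-p)/(2p-\sigma)\le1$. Hence
$$\mathbf EQ(w)\le n+\frac4\sigma\Big(n+\sum_i\mathbf E\nu_i'\Big).\tag{12}$$

*Lower bound on $f$.* If $j$ is counted by $\nu_i'$, then
$$I^{-j}(t_i)-I^{-j}(t_j)\le w+(1-\sigma)s=(1-\sigma/2)s.$$
Moreover, $Y_i$ is independent of the clock $I^{-j}$ up to time $t_i$. So Lemma 5.2(a) gives
$$f\ge\frac{ns}2+\frac{\sigma\bar y}2\sum_i\mathbf E\nu_i'.$$

With (12) and $\bar y\le s$, this yields $\bar y\,\mathbf EQ(w)\le10\sigma^{-2}f$. By (10) and (11), $g\le264f+2710\sigma^{-3}f$. ∎

### 7.5 Combining the Bounds

*Proof of Theorem 3.2.* Integrate Proposition 7.2 over time, then apply Proposition 7.6 and Lemma 7.4. For an absolute constant $C_1$, every instance satisfies
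$$F_B\le F_*+\frac{C_1G}{\ln(1/\varepsilon)}.$$
The right side does not depend on the estimates. Conditioning on the arrival times and applying Proposition 7.7 proves (a), with $C=3000C_1$.

For (b), double the arrival rate and independently set each size to zero with probability $1/2$. The remaining jobs have the original distribution. The modified size distribution is $\frac12$-spread, so the same argument applies with $\sigma=1/2$. ∎

## 8 PSJF with Estimates (PSJF-E) and Large Errors

In this section, $I_j$ and $\tilde F$ refer to the PSJF-E order, and $\mu=\alpha/\beta$. For an integer $K\ge1$, let
$$H_K=\sum_j\big|\{t\ge t_j:I_j(t)-I_j(t_j)\le Ks_j\}\big|.$$
The next proof uses a pair-counting inequality of the kind in the "123 theorem" of Alon and Yuster [1].

**Lemma 8.1.** *With time-varying Poisson arrivals and i.i.d. size–estimate pairs, $\mathbf E[H_K]\le(2K+1)\mathbf E[\tilde F]$.*

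*Proof.* Fix a tagged job's size $s$, estimate, and label. Let $I$ and $V$ be the idle clock and work of the Poisson jobs that precede it. Let $\bar y$ be the expectation of a job's size times the indicator that it precedes the tagged job. A job arriving at $t$ does not affect $I$ up to time $t$. So for any even function $g\ge0$, Lemma 5.2(a) and Mecke's formula give
$$\begin{aligned}\int\lambda(u)\,\mathbf E\int_u^\infty g\big(I(t)-I(u)\big)\,dt\,du={}&\int\lambda(u)\,du\int_0^\infty g(y)\,dy+g(0)\int\lambda(u)\,\mathbf EV(u)\,du\\&+\frac{\bar y}2\,\mathbf E\iint g(y-y')\,\kappa(dy)\,\kappa(dy'),\end{aligned}$$
where $\kappa$ is the image of $\lambda(t)\,dt$ under $I$. By Mecke's formula again, averaging over the tagged job gives $\mathbf E[H_K]$ when $g=\mathbf 1_{[-Ks,Ks]}$. It gives $\mathbf E[\tilde F]$ when $g(y)=\psi(y):=(1-|y|/s)^+$.

For these two choices, the first terms have ratio $2K$ and the second terms are equal. For the third terms, note that $\mathbf 1_{[-Ks,Ks]}(y)\le\sum_{i=-K}^K\psi(y-is)$. For every shift $b$, Cauchy–Schwarz gives
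$$\begin{aligned}\iint\psi(y-y'-b)\,\kappa(dy)\,\kappa(dy')&=\frac1s\int\kappa([x,x+s])\,\kappa([x-b,x-b+s])\,dx\\&\le\iint\psi(y-y')\,\kappa(dy)\,\kappa(dy').\end{aligned}$$
So the third terms have ratio at most $2K+1$. ∎

*Proof of Theorem 3.3.* (a) The total response time of PSJF-E is at most $H_1$. Apply Lemmas 8.1 and 5.3.

(b) The estimates are almost surely distinct. Fix a job $j$. Take the maximal interval containing its stay throughout which SRPT-B holds some job of estimate at most $z_j$. Only ranks at most $z_j$ are served in this interval. All jobs of estimate at most $z_j$ that are served in it also arrive in it.

By the stack property, at most one job $q$ with $z_q>z_j$ has rank at most $z_j$ when the interval starts. No other job of larger estimate is served in the interval. Let $x$ be the service that $q$ receives in it, with $x=0$ if there is no such job.

- If $\beta\le3/2$, then $x\le2z_j\le3z_j/\beta$.
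- If $\beta>3/2$, then $q$'s rank is always at least $(\beta-1)s_q$, so $x\le s_q\le z_j/(\beta-1)\le3z_j/\beta$.

By Lemma 5.2(c), the clock $I_j$ advances by at most $s_j+x\le(1+3\mu)s_j$ during job $j$'s stay. Hence $F_B\le H_K$ for $K=\lceil1+3\mu\rceil$. Since $2K+1\le11\mu$, Lemmas 8.1 and 5.3 give the result.

(c) Let jobs arrive at the integers, and fix $k>4$. A size is uniform on $(1,1+1/k)$ with probability $1-4/k$, and uniform on $(0,1)$ otherwise. Its mean is at most $1-3/(2k)$, and its variance is at most $3/k$. By Kingman's bound, first-come first-served has mean response time at most 2, and hence so does SRPT.

With probability $(1-4/k)^i/i$, jobs $j,\dots,j+i-1$ all have size above 1 and job $j$ is the largest. In that event, PSJF does not serve $j$ during $[t_j+1,t_j+i)$, because the latest arrival is unfinished and smaller. So $j$'s response time exceeds $i$. The mean response time of PSJF is therefore at least
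$$\sum_{i\ge1}\frac{(1-4/k)^i}i=\ln\frac k4.$$
Let $k\to\infty$. ∎

## 9 Conclusion

With i.i.d. sizes, the consistency of SRPT-B does not depend on stationarity or stable load. Poisson arrivals at any rate function suffice, and so does a fixed amount of spread in the sizes. Without either, uniform consistency can fail for every policy, even under renewal arrivals. The fast M/G/1 convergence does not survive a varying rate, where the optimal excess ratio has order $1/\log(1/\varepsilon)$.

We leave three questions open. The first is whether Theorem 3.2 holds for independent sizes whose distribution changes over time. Only Proposition 7.7 would need to be extended. The second is whether a fixed smooth size distribution permits a polynomial rate of convergence. The third is whether SRPT-B's bound in Theorem 3.3(b) can be made linear in $\alpha/\beta$, as it is in the M/G/1.
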